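# Orthogonal Updates and a Short Safety Proof for the Triggered Batch Least-Squares Identifier

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a shorter, self-contained proof of the main results of Shen, Wang, Zhou and Lü on adaptive safety with a triggered Batch Least-Squares Identifier (BaLSI). The state is assumed to start strictly inside the safe set. The jumps of the parameter estimate are shown to be pairwise orthogonal, so an estimate of $p$ parameters changes at most $p$ times. The final estimate reproduces the uncertain term exactly along every solution that exists for all time. Safety follows from continuity and the triggering rule, without any invariance theorem. When the comparison function in the barrier constraint is linearly bounded near zero, one integral inequality excludes Zeno behavior. Two examples explain the role of the hypotheses.

## 1. Introduction

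A control objective and a safety constraint can be encoded by a Control Lyapunov Function (CLF) and a Control Barrier Function (CBF), and then reconciled by a Quadratic Program (QP) (Xu et al., 2015; Ames et al., 2017). The constraints of the QP depend on the model, so unknown parameters have to be estimated while the state is kept safe. Lyapunov-based update laws for this purpose are given in Taylor and Ames (2020).

An estimation-based alternative is the regulation-triggered least-squares identifier of Karafyllis and Krstić (2018), which is developed into the BaLSI in Karafyllis et al. (2020). The latter paper proves that the number of changes of the estimate is at most the number of parameters, and that the final estimation error has no effect on the trajectory. The count is obtained by showing that the null space of an information matrix loses dimension as the estimate changes.

In Shen et al. (2024a), the BaLSI is combined with the QP and is triggered by decreasing alarm values of the CBF. Their Theorem 1 establishes the same two identification properties together with safety, and their Theorem 2 excludes Zeno behavior. Their count also follows the dimension of a null space. Safety is proved in two cases, one of which is referred to the invariance theory of CBFs. The Zeno analysis sorts the triggers into three cases.

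This paper proves both theorems for the same scheme, with the following simplifications.

- The updates are counted without following ranks or null spaces. Each jump of the estimate is a shortest feasible one, which makes it orthogonal to all later jumps.
- Safety is proved without cases and without using the QP. If the barrier is initially positive, the triggering rule keeps it positive as long as the solution exists.
- Zeno behavior is excluded, under the original linear bound on the comparison function, by one integral over a whole triggering interval. No auxiliary crossing time is needed, and the lower bound on the time to an alarm improves.

Section 2 states the model and the assumptions, and Section 3 recalls the control scheme. All proofs of the main results are in Section 4. Section 5 contains two examples, and Section 6 concludes.

**Notations.** $\Re$ is the real line and $\|\cdot\|$ is the Euclidean norm. A class $\mathcal K$ function is continuous, strictly increasing and zero at zero. An extended class $\mathcal K$ function has the same properties on an open interval containing zero.

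## 2. Preliminaries and Problem Formulation

The plant is

$$\dot x=f(x)+\phi(x)^T\theta+g(x)u, \tag{1}$$

with state $x\in\mathcal X\subset\Re^n$, input $u\in\Re^m$ and an unknown constant vector $\theta\in\Re^p$. The known maps $f$, $\phi$ and $g$ are locally Lipschitz, with values in $\Re^n$, $\Re^{p\times n}$ and $\Re^{n\times m}$.

### 2.1 Preliminaries

The control objective is described by a CLF $V$ with a class $\mathcal K$ function $\alpha_3$. The safe set is $\mathcal C=\{x\in\mathcal X:h(x)\ge0\}$, where $h$ is a CBF with an extended class $\mathcal K$ function $\alpha_4$. The only property of $V$ and $h$ needed below is that they are continuously differentiable.

### 2.2 Problem Formulation

The aim is to show that the estimate settles after at most $p$ changes, that $x$ stays in $\mathcal C$, and that the triggering moments do not accumulate. Both assumptions are taken from Shen et al. (2024a). The second is used only for the last property.

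**Assumption 1.** $h(x(0))>\epsilon$ for some $\epsilon>0$.

**Assumption 2.** There are constants $\overline\chi,\sigma>0$ such that $r/\alpha_4(r)\ge\sigma$ for all $r\in(0,\overline\chi]$.

## 3. Adaptive Safety Controller

The scheme in this section is that of Shen et al. (2024a). Let $\hat\theta$ be the estimate, with $\hat\theta(0)$ arbitrary, and let $\tilde\theta=\theta-\hat\theta$. The input $u$ and a relaxation $\delta\in\Re$ form the vector $v=[u^T,\delta]^T$ that solves

$$
\begin{aligned}
\min_{v}\quad&\tfrac12v^TH(x)v+F(x)^Tv\\
\text{s.t.}\quad&\frac{\partial V}{\partial x}\big(f(x)+\phi(x)^T\hat\theta+g(x)u\big)+\alpha_3(\|x\|)\le\delta,\\
&\frac{\partial h}{\partial x}\big(f(x)+\phi(x)^T\hat\theta+g(x)u\big)+\alpha_4(h(x))\ge0,
\end{aligned}\tag{2}
$$

where $H(x)$ is positive definite and $F(x)\in\Re^{m+1}$.

### 3.1 Batch Least-Squares Identifier

From the measured signals, form

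$$y(t,s)=x(t)-x(s)-\int_s^t\big(f(x(r))+g(x(r))u(r)\big)\,dr,\qquad q(t,s)=\int_s^t\phi(x(r))^T\,dr .$$

Integration of (1) gives $y(t,s)=q(t,s)\theta$. Hence

$$G(\tau)=\int_0^\tau\!\!\int_0^\tau q(t,s)^Tq(t,s)\,ds\,dt,\qquad Z(\tau)=\int_0^\tau\!\!\int_0^\tau q(t,s)^Ty(t,s)\,ds\,dt$$

satisfy

$$Z(\tau)=G(\tau)\theta. \tag{3}$$

Let $0=\tau_0<\tau_1<\cdots$ be the triggering moments. The estimate is constant on each interval $[\tau_{i-1},\tau_i)$. At $\tau_i$, $i\ge1$, it moves to the nearest point of an affine set $S_i$:

$$\hat\theta(\tau_i)=\operatorname*{argmin}_{\vartheta\in S_i}\|\vartheta-\hat\theta(\tau_{i-1})\|^2,\qquad S_i=\{\vartheta\in\Re^p:Z(\tau_i)=G(\tau_i)\vartheta\}. \tag{4}$$

By (3), $\theta\in S_i$, so the minimizer exists and is unique. The estimate is said to be *updated* at $\tau_i$ if $\hat\theta(\tau_i)\ne\hat\theta(\tau_{i-1})$.

### 3.2 Safety Triggered Condition

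Fix $\gamma_0,\gamma_1\in(0,1)$ and $\Delta\tau_{\max},\overline\chi>0$. When Assumption 2 is imposed, $\overline\chi$ is the constant that appears there. Put $\chi_0=h(x(0))$ and define the alarm values

$$\chi_1=\min\{\overline\chi,\gamma_0\chi_0\},\qquad \chi_i=\gamma_1\chi_{i-1}\quad(i\ge2). \tag{5}$$

Under Assumption 1, $\chi_0>\chi_1>\chi_2>\cdots>0$. A trigger is caused by an alarm or by a time-out, whichever comes first:

$$\tau_i=\min\Big(\{t>\tau_{i-1}:h(x(t))=\chi_i\}\cup\{\tau_{i-1}+\Delta\tau_{\max}\}\Big). \tag{6}$$

**Definition 1.** A *solution* is a locally absolutely continuous function $x:[0,T)\to\mathcal X$, $0<T\le\infty$, that satisfies (1) and (2) almost everywhere, with the estimate and the moments $\tau_i<T$ generated by (4)–(6). It is *complete* if it has infinitely many triggering moments. It is *Zeno* if it is complete and $\lim_i\tau_i<\infty$.

**Remark 1.** The scheme defines no estimate from $\lim_i\tau_i$ onward, so a complete solution has $T=\lim_i\tau_i$. Because of the time-out, every solution with $T=\infty$ is complete. Theorem 1 of Shen et al. (2024a) makes an assertion for all times after the last update, and thus presupposes that the solution exists at those times. It is therefore contained in Theorem 1 below. Example 1 shows that the presupposition cannot be dropped.

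## 4. Stability Analysis

The first step identifies $S_i$ as the set of parameters that explain the trajectory up to $\tau_i$.

**Lemma 1.** *For $i\ge1$, a vector $\vartheta$ belongs to $S_i$ if and only if $\phi(x(t))^T(\theta-\vartheta)=0$ for all $t\in[0,\tau_i]$. In particular, $S_1\supseteq S_2\supseteq\cdots$.*

**Proof.** Let $w=\theta-\vartheta$. By (3), $\vartheta\in S_i$ means $G(\tau_i)w=0$. If this holds, then

$$0=w^TG(\tau_i)w=\int_0^{\tau_i}\!\!\int_0^{\tau_i}\|q(t,s)w\|^2\,ds\,dt .$$

So the continuous function $q(t,s)w$ vanishes on $[0,\tau_i]^2$, and so does its $t$-derivative $\phi(x(t))^Tw$. Conversely, if $\phi(x(t))^Tw=0$ on $[0,\tau_i]$, then $q(t,s)w=0$ on $[0,\tau_i]^2$, and hence $G(\tau_i)w=0$. $\blacksquare$

**Remark 2.** This computation is standard. Its forward implication corresponds to Lemma 1 of Shen et al. (2024a), and the equivalence for a different information matrix appears in Theorem 1 of Shen et al. (2024b).

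**Theorem 1.** *Under Assumption 1, every solution of (1) with the scheme (2), (4), (6) has the following properties.*

*(i) The estimate is updated at most $p$ times. Let $\tau_k$ be the last updating moment, with $k=0$ if there is none. If the solution is complete, and in particular if $T=\infty$, then*

$$\phi(x(t))^T\tilde\theta(\tau_k)=0\qquad\text{for all }t\in[0,T). \tag{7}$$

*(ii) $h(x(t))>0$ for all $t\in[0,T)$, and $h(x(\tau_i))\ge\chi_i$ at every triggering moment.*

**Proof.** (i) Let $d_i=\hat\theta(\tau_i)-\hat\theta(\tau_{i-1})$, and take $1\le i<j$. By Lemma 1, the affine set $S_i$ contains $\hat\theta(\tau_i)$, $\hat\theta(\tau_{j-1})$ and $\hat\theta(\tau_j)$. It therefore contains $\hat\theta(\tau_i)+\lambda d_j$ for every $\lambda\in\Re$. By (4), $\|d_i+\lambda d_j\|^2$ is smallest at $\lambda=0$, which gives

$$d_i^Td_j=0. \tag{8}$$

Among pairwise orthogonal vectors in $\Re^p$, at most $p$ are nonzero. This proves the count.

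If the solution is complete and $t<T$, choose $i>k$ with $\tau_i\ge t$. Then $\hat\theta(\tau_k)=\hat\theta(\tau_i)\in S_i$, and Lemma 1 gives (7).

(ii) Suppose that $h(x(\tau_{i-1}))\ge\chi_{i-1}$, as is the case for $i=1$. The continuous function $h(x(t))$ then starts above $\chi_i$ at $\tau_{i-1}$. It cannot fall below $\chi_i$ without first taking that value, which causes a trigger by (6). Hence $h(x(t))\ge\chi_i>0$ on $[\tau_{i-1},\tau_i]$, or on $[\tau_{i-1},T)$ if there is no further trigger. Induction on $i$ covers all of $[0,T)$. $\blacksquare$

**Remark 3.** Since $\theta\in S_i$, the argument for (8) also applies with $\tilde\theta(\tau_i)$ in place of $d_j$. Thus

$$\|\tilde\theta(\tau_{i-1})\|^2=\|\tilde\theta(\tau_i)\|^2+\|d_i\|^2,$$

and the norm of the estimation error never increases.

The controller (2) has played no part so far. It is needed only to keep the triggering moments apart.

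**Theorem 2.** *Under Assumption 1, consider any solution of (1) with the scheme (2), (4), (6). At every triggering moment $\tau_i$, $i\ge1$, other than the at most $p$ updating moments,*

$$\tau_i-\tau_{i-1}\ \ge\ \min\Big\{\Delta\tau_{\max},\ \int_{\chi_i}^{\chi_{i-1}}\frac{dr}{\alpha_4(r)}\Big\}. \tag{9}$$

*If Assumption 2 also holds, the integral is at least $\sigma\ln(1/\gamma_1)$ for $i\ge2$, and the solution is not Zeno.*

**Proof.** A time-out satisfies (9), so let $h(x(\tau_i))=\chi_i$. There is no update at $\tau_i$, so $\hat\theta(\tau_{i-1})\in S_i$. By Lemma 1, $\phi(x)^T\hat\theta=\phi(x)^T\theta$ on $[\tau_{i-1},\tau_i]$. The barrier constraint in (2) therefore reads $\dot h\ge-\alpha_4(h)$ almost everywhere on this interval. By Theorem 1(ii), $h>0$ there and $h(x(\tau_{i-1}))\ge\chi_{i-1}$. Consequently,

$$\tau_i-\tau_{i-1}\ \ge\ \int_{\tau_{i-1}}^{\tau_i}\frac{-\dot h}{\alpha_4(h)}\,dt\ =\ \int_{\chi_i}^{h(x(\tau_{i-1}))}\frac{dr}{\alpha_4(r)}\ \ge\ \int_{\chi_i}^{\chi_{i-1}}\frac{dr}{\alpha_4(r)},$$

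which proves (9).

For $i\ge2$ we have $\chi_{i-1}\le\overline\chi$, so Assumption 2 bounds the last integrand below by $\sigma/r$. The integral is then at least $\sigma\ln(1/\gamma_1)$. Hence all but finitely many triggering intervals have length at least a fixed positive number, and the $\tau_i$ cannot accumulate. $\blacksquare$

**Remark 4.** Zeno behavior is still excluded if Assumption 2 is weakened to

$$\int_0^{\chi_0}\frac{dr}{\alpha_4(r)}=\infty. \tag{10}$$

Indeed, $\chi_i\to0$, so the integrals in (9) have an infinite sum. A divergent series of positive terms remains divergent when each term is capped at $\Delta\tau_{\max}$ and at most $p$ terms are removed. Condition (10) and the separation of variables behind (9) go back to Osgood (1898). Related conditions for barrier functions are studied in Konda et al. (2021).

**Remark 5.** The proofs above differ from the earlier ones in three places.

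1. *The count.* Karafyllis et al. (2020, Claim 4 in Section 6) and Shen et al. (2024a) link updates to strict drops in the dimension of the null space of $G$, in the latter case through newly appearing excitation and the range of $G$. Here that step is replaced by (8), which is the first-order condition for (4). Counting by orthogonality is a classical idea, familiar from the orthogonalized projection algorithm in Goodwin and Sin (1984). The orthogonal splitting of the BaLSI error is also described in Remark 5 of Shen et al. (2024a), where it interprets the theorem after the proof.

2. *Safety.* Shen et al. (2024a) use the alarm on intervals where the estimation error acts on the plant, and invoke the invariance arguments of Xu et al. (2015) and Ames et al. (2017) on the others. The proof of Theorem 1(ii) shows that their first argument covers every interval, so the second can be removed.

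3. *Zeno behavior.* Shen et al. (2024a) integrate from the last time at which $h$ equals $\chi_{i-1}$, and bound the time to an alarm without update from below by $\sigma(1-\gamma_1)$. Division by $\alpha_4(h)$ makes that auxiliary time unnecessary and gives the larger constant $\sigma\ln(1/\gamma_1)$.

## 5. Illustrative Examples

The examples concern the hypotheses only and are not used in Section 4. In both, $\mathcal X=\Re$, $f=0$, $g=1$, $V(x)=x^2/2$, $\alpha_3(r)=r^2$, and $H$ is the identity. The solution of (2) is then $v=-F(x)$ whenever this point is feasible.

**Example 1 (completeness cannot be dropped from (7)).** Let

$$\phi(x)=\big[1,\ (\max\{x-2,0\})^2\big]^T,\qquad \theta=[1,1]^T,\qquad \hat\theta(0)=0,\qquad x(0)=0 .$$

Take $h(x)=1+x$, $\alpha_4(r)=r$, $\Delta\tau_{\max}=2$ and $F(x)=-[0,\ x^2+x]^T$. Assumptions 1 and 2 hold.

While $x\ge0$ and $\phi(x)^T\hat\theta\in\{0,1\}$, the point $-F(x)$ is feasible, so $u=0$. The state increases and no alarm occurs. Thus $x(t)=t$ until the time-out $\tau_1=2$, where Lemma 1 and (4) give $\hat\theta(\tau_1)=[1,0]^T$.

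Afterwards $x(t)=2+\tan(t-2)$. This solution escapes at $T=2+\pi/2$, before the next time-out at $t=4$. Hence $\tau_1$ is the last updating moment, and yet

$$\phi(x(t))^T\tilde\theta(\tau_1)=\tan^2(t-2)>0\qquad\text{for }t\in(\tau_1,T).$$

**Example 2 (condition (10) cannot be weakened).** Let $\alpha_4$ be any extended class $\mathcal K$ function for which $T=\int_0^{\chi_0}dr/\alpha_4(r)$ is finite, where $\chi_0>0$ lies in its domain. Take

$$\phi=0,\qquad h(x)=x-1,\qquad x(0)=1+\chi_0,\qquad F(x)=[\alpha_4(x-1),\ -x^2]^T .$$

For $1<x\le1+\chi_0$ the point $-F(x)$ is feasible, so $\dot h=-\alpha_4(h)$. The barrier decreases to zero as $t\to T$ and passes every alarm value on the way. There are therefore infinitely many triggers before $T$, and the solution is Zeno.

## 6. Conclusion

For initial states strictly inside the safe set, the guarantees of the safety-triggered BaLSI rest on three elementary facts. Successive projections onto nested affine sets have orthogonal jumps, which limits the number of updates to $p$. A continuous barrier cannot pass an alarm value without causing a trigger, which gives safety as long as the solution exists. On an interval that ends without an update, the true plant obeys the barrier inequality, which excludes Zeno behavior under Assumption 2 or under (10). Along complete solutions, the final estimate reproduces the uncertain term at all times. The identification and Zeno arguments use exact measurements and constant parameters, as does the original analysis.
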